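# Limits of differential approximation for the traveling salesman problem with distances 1 and 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that, unless **RP** = **NP**, the minimum and maximum traveling salesman problems with edge-distances 1 and 2 admit no polynomial algorithm with differential-approximation ratio $95/96+\epsilon$, for any $\epsilon>0$. Under the same hypothesis, the standard ratios $97/96-\epsilon$ for minimization and $191/192+\epsilon$ for maximization cannot be attained. Assuming only **P** ≠ **NP**, we obtain the bounds $175/176$, $177/176$ and $351/352$, respectively. The previous standard bound for minimization, under **P** ≠ **NP**, was $2639/2634<527/526$. We also give the corresponding bounds for any two distances $a<b$.

## 1 Introduction

An instance of min_TSP12 is a complete graph $K_n$ in which every edge has distance 1 or 2, and the goal is to find a shortest tour. In max_TSP12 one looks for a longest tour. When the two distances are integers $0\le a<b$, we speak of min_ and max_TSPab.

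Let $\beta$, $\omega$ and $\lambda$ be the values of a best tour, a worst tour, and the tour returned by an algorithm. The *standard* ratio of the algorithm is the worst case of $\lambda/\beta$. The algorithm has *differential* ratio $\delta$ if $|\lambda-\beta|\le(1-\delta)|\omega-\beta|$ on every instance. Monnot, Paschos and Toulouse [17] attain differential ratio 3/4 for the four problems above. They deduce standard ratios $1+(b-a)/(4a)$ for min_TSPab and $1-(b-a)/(4b)$ for max_TSPab, hence 7/8 for max_TSP12. All these guarantees are governed by the same constant 1/4, and we ask how far it can be lowered.

On the positive side, the differential ratio 3/4 has been extended to arbitrary distances [1]. The standard ratio for min_TSP12 has gone from 7/6 [20] to 8/7 [5], and recently to $11/10+\epsilon$ [23]. On the negative side, it is shown in [17], using work of Engebretsen and Karpinski (see [8]), that the constant cannot go below 1/742 unless **P** = **NP**. The reduction of Karpinski and Schmied [13] raises this to 1/534. Its refinement by Liu, Spalding-Jamieson and Zheng [15] gives $5/2634<1/526$, which is the best bound known to us.

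We prove that the constant cannot go below **1/96** unless **RP** = **NP** (section 3), nor below **1/176** unless **P** = **NP** (section 4).

The reductions of [8, 13, 15] start from Håstad's linear equations [11]. They tie together the occurrences of a variable by an *amplifier*, a graph with about seven vertices per occurrence, in which giving all occurrences the same value is always optimal. Our randomized reduction gives up this property and uses a cubic graph of large girth with a single vertex per occurrence. Such a graph is far from being an amplifier. We show, however, that inconsistent values gain almost nothing when the values requested at its vertices are random. We then compare the actual equations with random requests, one equation at a time. Moreover, in our graphs an equation costs no vertex at all.

Several ingredients are borrowed. Our gadget is the diamond of Papadimitriou and Steiglitz [19]; eight-vertex parity gadgets are also the building blocks of [13]. Sampling constraints on copies of the variables is due to Trevisan [22]. Exchanging constraints one at a time is the interpolation method for random instances [10, 3], applied here to the output of a reduction. Section 4 uses Chan's theorem [7] to supply a gadget with nearly uniform inputs, as is done in [12].

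Throughout, $p(G)$ is the least number of vertex-disjoint paths, possibly single vertices, that cover a graph $G$. Variables take values in $\{-1,1\}$. An *equation* has the form $v_1\cdots v_k=\gamma$, where $\gamma=\pm1$, $1\le k\le3$ and the variables are distinct. A *system* $\Psi$ is a list of equations, and $u(\Psi)$ is the least number of them violated by an assignment. The bipartite *incidence graph* of $\Psi$ joins each equation to its variables. For a loopless multigraph $H$, the system $\mathrm{Eq}(H)$ has one variable per vertex and one equation $vw=1$ per edge $vw$.

## 2 A reduction from linear systems to TSP12

We first isolate the statement from which all our bounds follow.

**Definition 1.** A constant $c\in(0,1)$ is a *gap* if, for every $\eta>0$, some polynomial algorithm maps Boolean formulae to graphs $G$ so that

- $p(G)\le\eta|V(G)|$ if the formula is satisfiable;
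- $p(G)\ge(c-\eta)|V(G)|$ otherwise.

It is a *randomized gap* if a randomized polynomial algorithm achieves this with probability at least 2/3 on every formula. ∎

**Proposition 1.** *Suppose that $c$ is a gap and* **P** ≠ **NP**, *or that $c$ is a randomized gap and* **RP** ≠ **NP**. *Then, for $0<\epsilon<c$ and $0\le a<b$, no polynomial algorithm attains*

1. *differential ratio $1-c+\epsilon$ for min_ or max_TSPab;*
2. *standard ratio $1+(c-\epsilon)(b-a)/a$ for min_TSPab, where $a>0$;*
3. *standard ratio $1-(c-\epsilon)(b-a)/b$ for max_TSPab.*

**Proof.** Take $\eta$ small with respect to $\epsilon$. Let $G$ be given by definition 1, and set $n_0=|V(G)|$ and $q=\lfloor\eta n_0\rfloor$. If $q=0$, the first case is excluded. Otherwise, add $q$ vertices adjacent to all others, obtaining a graph $G'$ of order $n=n_0+q$.

In the first case $G$ can be covered by exactly $q$ paths, so $G'$ is Hamiltonian. In the second case, consider a tour of $K_n$ that uses $j$ non-edges of $G'$. Deleting these and the new vertices leaves at most $j+q$ paths. Hence $j\ge(c-2\eta)n_0>(c-\epsilon)n$.

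For minimization, give distance $a$ to the edges of $G'$ and $b$ to its non-edges. For maximization, do the opposite. If $G'$ is Hamiltonian, then $\beta=an$ or $\beta=bn$, respectively, and a tour with $j$ non-edges has $|\lambda-\beta|=(b-a)j$. Also $|\omega-\beta|\le(b-a)n$. Each of the three guarantees therefore forces $j\le(c-\epsilon)n$, and so distinguishes the two cases. This gives **P** = **NP** or, for a randomized gap, **NP** ⊆ **BPP**. The latter implies **RP** = **NP** [14]. ∎

**Definition 2.** A system $\Psi$ on $N$ variables is *sparse* if every equation has two or three variables and every variable occurs at most four times. Let $s$ be $4N$ minus the total number of occurrences. Let $\tau$ be the largest number of edge-disjoint cycles in the incidence graph. We set $\kappa(\Psi)=s+\tau$. ∎

The incidence graph has at most $4N$ edges. Hence, for every integer $g\ge1$,

$$\kappa(\Psi)\le s+4N/g+\#\{\text{cycles of length at most } g\}.\tag{1}$$

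**Theorem 1.** *From a sparse system $\Psi$ on $N$ variables, one can construct in polynomial time a graph $G$ with $8N$ vertices and maximum degree at most 4 such that*

$$|p(G)-u(\Psi)/2|\le2\kappa(\Psi).$$

**Proof.** Add $s$ equations of the form $v=1$ so that every variable occurs exactly four times. This creates no cycle in the incidence graph. We begin by giving signs to the occurrences.

**Lemma 1.** *In polynomial time, one can give sign $+1$ to two occurrences of each variable and sign $-1$ to the other two so that, in all but at most $\kappa(\Psi)$ equations, the product of the signs equals the right-hand side.*

**Proof of lemma 1.** Split the occurrences of each variable into two pairs. Let $\Gamma$ be the multigraph whose vertices are the equations and whose edges are these pairs. Each component of $\Gamma$ either contains one of the $s$ added equations, or has minimum degree at least 2 and so contains a cycle. A cycle of $\Gamma$ gives a closed trail in the incidence graph, and trails from different components are edge-disjoint. So $\Gamma$ has at most $s+\tau$ components.

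Given an orientation of $\Gamma$, give sign $-1$ to the head of each edge and $+1$ to its tail. The requirement at an equation then prescribes the parity of its in-degree. Take a rooted spanning tree in each component and orient the other edges arbitrarily. Working from the leaves, orient the edge from each vertex to its parent so as to give that vertex the correct parity. Only the roots can fail. ∎

Replace each right-hand side by the product of the signs in its equation. The resulting system $\Psi'$ satisfies $|u(\Psi')-u(\Psi)|\le2\kappa(\Psi)$. It therefore suffices to construct $G$ with

$$u(\Psi')/2\le p(G)\le u(\Psi')/2+\tau.\tag{2}$$

A *diamond* is the 8-cycle $(w,z_1,y,z_4,w',z_2,y',z_3)$ together with the chord $ww'$. Its *ports* are $z_1,\dots,z_4$. It has the Hamiltonian paths

$$z_1\,y\,z_4\,w'\,w\,z_3\,y'\,z_2\qquad\text{and}\qquad z_3\,y'\,z_2\,w'\,w\,z_1\,y\,z_4.$$

The graph $G$ has one diamond per variable. The ports $z_1,z_2$ represent the occurrences of sign $+1$, and $z_3,z_4$ those of sign $-1$. Any two ports of the same equation are joined by an *external* edge.

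Given an assignment, call a port *active* if its sign times the value of its variable is $-1$. The value of a variable thus selects one of $\{z_1,z_2\}$ and $\{z_3,z_4\}$ as the active pair. An equation of $\Psi'$ is satisfied exactly when it has an even number of active ports.

For the upper bound in (2), take an optimal assignment. In each diamond, use the Hamiltonian path between the active ports. In each equation, match the active ports by external edges, leaving one unmatched if the equation is violated. We obtain a cover of $G$ by $u(\Psi')/2$ paths and some cycles. These cycles give edge-disjoint cycles of the incidence graph, so there are at most $\tau$ of them. Delete an edge from each.

For the lower bound, let $F$ be a cover of $G$ by $p(G)$ disjoint paths. For a diamond $D$, set $\mathrm{def}(D)=\sum_{x\in V(D)}(2-\deg_F x)$. These numbers sum to $2p(G)$. Call a port *odd* if it meets an odd number of external edges of $F$. Every equation has an even number of odd ports.

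**Lemma 2.** *The set of odd ports of $D$ differs from one of $\{z_1,z_2\}$ and $\{z_3,z_4\}$ in at most $\mathrm{def}(D)$ elements.*

**Proof of lemma 2.** The two symmetric differences have sizes adding up to 4, so the smaller one has size at most 2. By counting degrees in $D$, both sizes have the parity of $\mathrm{def}(D)$. This settles the case $\mathrm{def}(D)\ge1$.

Suppose $\mathrm{def}(D)=0$. Then $F$ contains $z_1yz_4$ and $z_2y'z_3$. It also contains $ww'$, since otherwise it would contain the whole 8-cycle. So it contains exactly one of $wz_1,wz_3$ and exactly one of $w'z_2,w'z_4$. The choices $\{wz_1,w'z_4\}$ and $\{wz_3,w'z_2\}$ close a 5-cycle. With the other two choices, the set of odd ports is $\{z_3,z_4\}$ or $\{z_1,z_2\}$. ∎

In each diamond, activate the pair given by lemma 2. A violated equation must contain a port that is active but not odd, or odd but not active. There are at most $2p(G)$ such ports. This proves (2) and the theorem. ∎

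## 3 Inapproximability of TSP12 unless RP = NP

### 3.1 Cubic graphs with random requests

Let $H$ be a cubic graph, and let $h:V(H)\to\{-1,1\}$ be uniformly random. Denote by $\mathrm{Eq}(H,h)$ the system $\mathrm{Eq}(H)$ together with the equations $v=h(v)$, which we call *requests*. A fixed constant assignment violates half of the requests on average. We show that, for large girth, an optimal assignment does hardly better.

This is a ground-state question for the random-field Ising model, studied on trees in [6]. The recursion in the proof is that of the random min/max tree [21, 16]. We prove the facts about it that we need.

**Proposition 2.** *Let $L\ge1$ be an integer. If $H$ is cubic, of order $K$ and of girth greater than $2L+4$, then*

$$\mathbb E\,u(\mathrm{Eq}(H,h))\ge\left(\frac12-\frac{24}{\sqrt L}\right)K.$$

**Proof.** We construct an orientation in which, at almost every vertex, the out-degree minus the in-degree equals $h$.

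For the ordered pairs $(v,w)$ of adjacent vertices, let the numbers $T_0(v,w)$ be uniform in $[0,1]$, independent of each other and of $h$. If $w,w',w''$ are the neighbors of $v$, define

$$T_{j+1}(v,w)=\begin{cases}\max\{T_j(w',v),T_j(w'',v)\}&\text{if }h(v)=1,\\ \min\{T_j(w',v),T_j(w'',v)\}&\text{if }h(v)=-1.\end{cases}$$

The ball of radius $L+1$ around $v$ is a tree. Hence the sequences $(T_0,\dots,T_L)$ on the three pairs entering $v$ are independent of each other and of $h(v)$. Their distribution is the same for all pairs.

Fix $t\in[0,1]$. Since $\frac12t^2+\frac12(1-(1-t)^2)=t$, induction shows that $T_j$ is uniform for all $j\le L+1$. On a fixed pair, set

$$r_j=\Pr[T_j\le t<T_{j+1}]=\Pr[T_{j+1}\le t<T_j].$$

The two probabilities are equal because both variables are uniform. The values $T_j,T_{j+1}$ are both at most $t$ with probability $t-r_j$, and both greater than $t$ with probability $1-t-r_j$. Distinguishing the two values of $h(v)$, we get, for $j<L$,

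$$r_{j+1}=\tfrac12\left(t^2-(t-r_j)^2\right)+\tfrac12\left((1-t)^2-(1-t-r_j)^2\right)=r_j-r_j^2.$$

As $r_0=t(1-t)\le1/4$, induction gives $r_j\le1/(j+4)$. Integrating over $t$ yields

$$\mathbb E\,|T_{L+1}(v,w)-T_L(v,w)|\le2/L.\tag{3}$$

Orient $vw$ from $v$ to $w$ if $T_L(v,w)>T_L(w,v)$, breaking ties arbitrarily. Let $\varphi(v)$ be the out-degree of $v$ minus its in-degree. Set $\eta=1/\sqrt L$, and call $v$ *good* if

- the three values $T_L(w,v)$ differ pairwise by more than $\eta$, and
- $|T_{L+1}(v,w)-T_L(v,w)|\le\eta$ for all three neighbors $w$.

By independence, (3) and Markov's inequality, $v$ fails to be good with probability at most $6\eta+6/(L\eta)=12\eta$.

Let $v$ be good, with entering values $t_1<t_2<t_3$. If $h(v)=1$, the values of $T_{L+1}$ leaving $v$ along the corresponding edges are $t_3,t_3,t_2$. If $h(v)=-1$, they are $t_2,t_1,t_1$. Changing them by at most $\eta$ does not affect their comparison with the entering values. So two edges leave $v$ in the first case and one in the second, that is, $\varphi(v)=h(v)$.

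Now let $\sigma$ be any assignment and $S=\sigma^{-1}(1)$. The number of edges between $S$ and its complement is at least $\sum_{v\in S}\varphi(v)=\frac12\sum_v\sigma(v)\varphi(v)$. The number of violated requests is $\frac12\sum_v(1-\sigma(v)h(v))$. Their sum is at least

$$\frac K2-\frac12\sum_v|\varphi(v)-h(v)|\ \ge\ \frac K2-2\,\#\{v\text{ not good}\}.$$

This bound does not depend on $\sigma$. Taking expectations completes the proof. ∎

### 3.2 Exchanging an equation for requests, and counting short cycles

For a system $\Psi$ and a variable $v$, let $f_\Psi(v)$ be the common value of $v$ in all optimal assignments if there is one, and 0 otherwise.

**Lemma 3.** *Let $v_1,\dots,v_k$ be distinct variables. Obtain $\Psi^{\rm eq}$ from $\Psi$ by adding the equation $v_1\cdots v_k=\gamma$. Obtain $\Psi^{\rm req}$ from $\Psi$ by adding $k$ requests $v_i=h_i$, with independent uniform signs $h_i$. Then*

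$$u(\Psi^{\rm eq})-\mathbb E\,u(\Psi^{\rm req})\ \ge\ -\frac{k-1}2-\frac\gamma2\prod_{i=1}^kf_\Psi(v_i).$$

**Proof.** Let $\pi$ be the product on the right. Suppose first that $\pi\ne0$. The optimal assignments of $\Psi$ all satisfy the new equation if $\gamma\pi=1$, and all violate it otherwise. Every other assignment violates at least $u(\Psi)+1$ equations of $\Psi$. Hence $u(\Psi^{\rm eq})=u(\Psi)+(1-\gamma\pi)/2$. A fixed optimal assignment shows that $\mathbb E\,u(\Psi^{\rm req})\le u(\Psi)+k/2$, and the inequality follows.

Suppose now that, say, $f_\Psi(v_1)=0$. Choose an optimal assignment with $v_1=h_1$, depending on $h_1$ only. It violates $(k-1)/2$ requests on average. Since $u(\Psi^{\rm eq})\ge u(\Psi)$, the inequality follows again. ∎

The next lemma serves only to bound $\kappa$. Consider disjoint graphs $B_0,B_1,\dots,B_t$ of maximum degree at most 4. For $i\ge1$, let $D_i\subseteq V(B_i)$ and $E_i\subseteq V(B_0)$ satisfy $|E_i|\le|D_i|$. Suppose that every vertex of $B_0$ lies in at most three sets $E_i$. Choose independent uniform injections $E_i\to D_i$, and join each vertex to each of its images by an edge, called a *link*.

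**Lemma 4.** *For every $g$ there is a constant $C_g$ such that, if $|D_i|\ge K\ge2g$ for all $i$, the expected number of cycles of length at most $g$ that use a link is at most $C_g|V(B_0)|/K$.*

**Proof.** Such a cycle makes $r$ excursions out of $B_0$, where $1\le r\le g/2$. The $j$th excursion leaves at $x_j$, runs through some $B_{i_j}$, and returns at $y_j$. A possibly trivial path in $B_0$ joins $y_{j-1}$ to $x_j$, where $y_0=y_r$.

In each $B_i$, at most $Q=4^{g+1}$ paths of length at most $g$ start at a given vertex. The $2r$ links of the cycle are distinct. Fix all the $x_j,i_j,y_j$ and expose these links in order. The expected number of ways to complete the excursions is then at most

$$\prod_j\frac{Q}{|D_{i_j}|-g}\le\prod_j\frac{2Q}{|D_{i_j}|}.$$

There are $|V(B_0)|$ choices for $y_0$. Given $y_{j-1}$, there are at most $3Q$ choices for the path to $x_j$ and the index $i_j$. There are then at most $|D_{i_j}|$ choices for $y_j$ if $j<r$, and only one if $j=r$. The expectation is thus at most $|V(B_0)|K^{-1}\sum_{r\le g/2}(6Q^2)^r$. ∎

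For the rest of the paper, fix a rational $0<\epsilon<1/250$ and set $g=\lceil1/\epsilon\rceil$. A cycle is *short* if its length is at most $g$. Cubic graphs of arbitrarily large girth exist [9]. By proposition 2, we may therefore fix a cubic graph $H$ without short cycles, of order $K\ge\max\{2g,C_g/\epsilon\}$, such that

$$\mathbb E\,u(\mathrm{Eq}(H,h))\ge(1/2-\epsilon)K.\tag{4}$$

All constants hidden in $O(\epsilon)$ are absolute.

### 3.3 Construction of the system and evaluation of its optimal value

Håstad [11] gives a polynomial reduction from satisfiability to systems $\Phi$ of $m$ equations, each with three variables, such that $u(\Phi)\le\epsilon m$ for satisfiable formulae and $u(\Phi)\ge(1/2-\epsilon)m$ for the others. Let $d_x\ge1$ be the number of occurrences of $x$ in $\Phi$. Set $R=\lceil3mK/\epsilon^3\rceil$ and $M=Rm$, and apply the following procedure.

```
BEGIN (*SAMPLE*)
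(1)  FOR every variable x of Φ DO
         let P_x consist of ⌈(1+ε)R d_x / K⌉ new disjoint copies of H
     OD
(2)  draw equations e_1, ..., e_M of Φ, uniformly and independently;
     IF some x occurs in more than |V(P_x)| draws THEN fail FI
(3)  FOR every x, independently, DO
         replace the occurrences of x in e_1, ..., e_M by distinct
         vertices of P_x, using a uniformly random injection
     OD
(4)  OUTPUT the system Ψ formed by these M equations and all Eq(P_x);
END (*SAMPLE*)
```

The system $\Psi$ is sparse. As $\Phi$ has at most $3m$ variables and $3mK\le\epsilon M$, the number $N$ of variables of $\Psi$ satisfies

$$3M\le N\le(3+4\epsilon)M.\tag{5}$$

The number of draws containing $x$ has mean $Rd_x$ and variance at most $Rd_x$. By Chebyshev's inequality,

$$\Pr[\text{some }x\text{ occurs in at least }|V(P_x)|\text{ draws}]\le3m/(\epsilon^2R)\le\epsilon.\tag{6}$$

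**Lemma 5.** *Given that* `SAMPLE` *does not fail, $\kappa(\Psi)\le30\epsilon M$ with probability at least 9/10.*

**Proof.** Condition on the draws and on the copy of $H$ that receives each occurrence. Apply lemma 4 with $B_0$ consisting of the $M$ drawn equations, as isolated vertices. The other $B_i$ are the incidence graphs of the copies of $\mathrm{Eq}(H)$, and the $D_i$ are their sets of variables. The expected number of short cycles is at most $C_gM/K\le\epsilon M$. With probability at least 9/10, there are at most $10\epsilon M$ of them. Now use (1), with $s=N-3M\le4\epsilon M$ and $4N/g\le16\epsilon M$. ∎

**Lemma 6.** *If $u(\Phi)\le\epsilon m$, then with probability at least $9/10-\epsilon$,* `SAMPLE` *outputs a system with $u(\Psi)\le10\epsilon M$.*

**Proof.** Give all vertices of $P_x$ the value of $x$ in an optimal assignment of $\Phi$. Only drawn equations can be violated, and the expected number of violated draws is at most $\epsilon M$. Apply Markov's inequality and (6). ∎

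**Lemma 7.** *If $u(\Phi)\ge(1/2-\epsilon)m$, then with probability at least 9/10,* `SAMPLE` *outputs a system with $u(\Psi)\ge(1/2-120\epsilon)M$.*

**Proof.** By hypothesis, every assignment $F$ of $\Phi$ satisfies

$$\frac1m\sum_{(xyz=\gamma)\in\Phi}\gamma F(x)F(y)F(z)\le2\epsilon.\tag{7}$$

The left side is multilinear, so (7) holds for all $F$ with values in $[-1,1]$.

Choose independent uniform signs $h(v)$ on all $N$ vertices. For $0\le i\le M$, obtain $\Psi_i$ from $\Psi$ by replacing each of $e_{i+1},\dots,e_M$ with the requests $v=h(v)$ at its three vertices. Thus $\Psi_M=\Psi$. Set $X_i=u(\Psi_i)$, with the convention that all $X_i$ are 0 if the procedure fails.

We first bound $X_0$. Adding to $\Psi_0$ the requests at the $N-3M$ unused vertices raises $u$ by at most $N-3M$, and yields $N/K$ disjoint systems of the form $\mathrm{Eq}(H,h)$. By (4), (5) and (6),

$$\mathbb EX_0\ge(1-\epsilon)\big((1/2-\epsilon)N-(N-3M)\big)\ge(3/2-8\epsilon)M.\tag{8}$$

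Next fix $i\ge1$. Let $\Theta$ be $\Psi_i$ without the equation $e_i$. Then $\Psi_{i-1}$ is $\Theta$ with three requests added. In particular, $X_i-X_{i-1}\ge-3$ always.

Let $A_i$ be the event that every $x$ occurs in fewer than $|V(P_x)|$ of the draws other than $e_i$. By (6), $\Pr[A_i]\ge1-\epsilon$. On $A_i$ the procedure does not fail, whatever $e_i$ is.

Condition on an outcome of the other draws for which $A_i$ holds, on the vertices they receive, and on the values of $h$ at those vertices. This determines $\Theta$. Call the remaining vertices *free*; every $P_x$ has at least one. Under this conditioning, $e_i$ is uniform in $\Phi$. Given $e_i$, its three vertices are independent and uniform among the free vertices of the corresponding graphs $P_x$. The values of $h$ at these three vertices are still independent and uniform.

Let $F(x)$ be the average of $f_\Theta$ over the free vertices of $P_x$. By lemma 3 with $k=3$, and by (7), the conditional expectation of $X_i-X_{i-1}$ is at least

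$$-1-\frac1{2m}\sum_{(xyz=\gamma)\in\Phi}\gamma F(x)F(y)F(z)\ \ge\ -1-\epsilon.$$

Taking the complement of $A_i$ into account, $\mathbb E[X_i-X_{i-1}]\ge-1-4\epsilon$. Summing over $i$ and using (8),

$$\mathbb EX_M\ge(1/2-12\epsilon)M.$$

Finally, $X_M\le M/2$ always. Indeed, the two constant assignments satisfy every $\mathrm{Eq}(P_x)$, and each drawn equation is satisfied by exactly one of them. Markov's inequality applied to $M/2-X_M$ gives $X_M\ge(1/2-120\epsilon)M$ with probability at least 9/10. This bound is positive, so on that event the procedure has not failed. ∎

Apply theorem 1 to $\Psi$. By (5), the graph $G$ has $(24+O(\epsilon))M$ vertices. By lemmata 5, 6 and 7, with probability at least 2/3 we have $p(G)=O(\epsilon)M$ if the formula is satisfiable, and $p(G)\ge(1/4-O(\epsilon))M$ otherwise. Since $\epsilon$ can be arbitrarily small, we have proved the following theorem.

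**Theorem 2.** *The constant 1/96 is a randomized gap.*

Proposition 1 now gives our main bounds.

**Corollary 1.** *Unless* **RP** = **NP**, *no polynomial algorithm attains a constant differential ratio greater than 95/96 for min_TSP12, max_TSP12, min_TSPab or max_TSPab. Under the same hypothesis, none attains a constant standard ratio*

- *smaller than $1+(b-a)/(96a)$ for min_TSPab with $a>0$, in particular smaller than 97/96 for min_TSP12;*
- *greater than $1-(b-a)/(96b)$ for max_TSPab, in particular greater than 191/192 for max_TSP12.*

**Remark 1.** The analysis is tight for `SAMPLE`. Since $u(\Psi)\le M/2$, we have $p(G)\le(1/96+O(\epsilon))|V(G)|$ whenever the bound of lemma 5 holds. ∎

**Remark 2.** For the differential bound on min_TSP12, the extra vertices of proposition 1 are unnecessary. If the 1-edges are those of $G$ and $p(G)\le\eta n$, ratio $\delta$ yields a tour with at most $(\eta+1-\delta)n$ 2-edges, which suffices. The bound therefore holds when the 1-edges form a graph of maximum degree at most 4, given with a partition into 8-cycles. This partition is an optimal triangle-free 2-matching, the object from which the algorithm of [17] starts. On these instances the whole difficulty lies in turning it into a tour. ∎

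## 4 Inapproximability of TSP12 unless P = NP

We now give a deterministic reduction. Two of the three occurrences in each equation will still lie in copies of $H$, while the third lies in a true amplifier. We use two published results.

*Chan's theorem.* A $K\times K$ sign matrix has rank one if its entries are $t_it'_j$ for some signs $t_i,t'_j$. These matrices form a subgroup of $\{-1,1\}^{K\times K}$ whose coordinates are uniform and pairwise independent. An *array* is a $K\times K$ matrix of literals $\pm x$ on distinct variables. We apply Chan's theorem [7] to this subgroup, in its form with nearly uniform soundness (see also [12]). For every $\eta>0$, it gives a polynomial reduction from satisfiability to lists of arrays such that:

- if the formula is satisfiable, some assignment gives rank one to at least a fraction $1-\eta$ of the arrays;
- otherwise, under every assignment, the value of a random array of the list is within total variation distance $\eta$ of a uniform sign matrix.

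*Wheel amplifiers.* For even $d$, a *wheel* consists of a cycle on $7d$ vertices, in which every seventh vertex is a *contact*, and a perfect matching on the other $6d$ vertices. Let $D$ be the set of contacts. Berman and Karpinski [4] show that, for a uniformly random matching, the following holds with probability tending to 1 as $d\to\infty$:

$$\text{every vertex set }S\text{ is left by at least }\min\{|D\cap S|,|D\setminus S|\}\text{ edges.}\tag{9}$$

We adapt both results to our needs. The first adaptation is a standard degree reduction by expanders, in the manner of [18].

**Lemma 8.** *There is a constant $d_0$ such that, for every fixed multiple $d$ of $d_0$, Chan's theorem holds with $\eta=\epsilon$ and with every variable occurring exactly $d$ times.*

**Proof.** Start with $\eta=\epsilon/2$, and set $k=K^2$. On the occurrences of each variable $x$, build a $\Delta$-regular multigraph whose nontrivial normalized eigenvalues have absolute value at most $\epsilon/k$. This can be done in polynomial time with $\Delta$ constant [2, chapter 21]. The occurrences become the new variables. Replace each array by the $\Delta^k$ arrays obtained by moving each of its occurrences to a neighbor, keeping its sign. Every new variable occurs $d_0=\Delta^k$ times, and the satisfiable case is preserved.

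For the other case, take an assignment of the new variables. Let $\mu_x$ be its average over the occurrences of $x$, and let $\mu_o$ be its average over the neighbors of an occurrence $o$. By the eigenvalue bound, the average of $|\mu_o-\mu_x|$ over the occurrences of $x$ is at most $\epsilon/k$.

Given an old array, a random replacement has independent entries with means $\pm\mu_o$. If instead the old variables receive independent values with means $\mu_x$, the old array has independent entries with means $\pm\mu_x$. Averaged over the arrays, these two distributions are at distance at most $\epsilon/2$. The second is a mixture of distributions within $\epsilon/2$ of uniform, so the first is within $\epsilon$ of uniform. Finally, repeat every array $d/d_0$ times. ∎

**Lemma 9.** *For every sufficiently large even $d$, there is a loopless multigraph $W$ with $7d/2$ vertices and $d$ contacts that satisfies (9) and has at most $\epsilon d$ short cycles. Its contacts have degree at most 3 and its other vertices have degree at most 4. The total shortfall from these degrees is at most $2\epsilon d$.*

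**Proof.** For large $d$, a cycle of length at most $2g$ in a wheel consists of $r$ matching edges and $r$ arcs of the long cycle, with $1\le r\le g$. There are at most $(28gd)^r$ choices of the directed arcs. The required matching edges are present with probability at most $(6d-2r)^{-r}$. So the expected number of such cycles is bounded independently of $d$, and some wheel satisfies (9) and has at most $\epsilon d$ of them.

Contract every second edge of its long cycle. This preserves (9) and merges no two contacts. Loops and short cycles of the contracted graph come from distinct cycles of length at most $2g$ in the wheel. Deleting the loops gives $W$. ∎

A *block* consists of $2K$ copies of $\mathrm{Eq}(H)$, called rows $1,\dots,K$ and columns $1,\dots,K$, together with $K^2$ equations

$$v_{ij}\,v'_{ij}=Y_{ij}\qquad(1\le i,j\le K).$$

Here $Y$ is a sign matrix, $v_{i1},\dots,v_{iK}$ enumerate the vertices of row $i$, and $v'_{1j},\dots,v'_{Kj}$ enumerate those of column $j$. By lemma 4, the enumerations can be chosen so that the incidence graph has at most $C_gK\le\epsilon K^2$ short cycles. We fix one such choice and use it for all blocks. Let $U(Y)$ be the least number of violated equations of the block. A constant assignment shows that $U(Y)\le K^2$.

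**Lemma 10.** *If $Y$ is within total variation distance $\epsilon$ of uniform, then $\mathbb E\,U(Y)\ge(1/2-3\epsilon)K^2$.*

**Proof.** Suppose first that $Y$ is uniform. Start from the $2K$ copies of $\mathrm{Eq}(H)$ with a random request at every vertex. By (4), the expected value of $u$ is at least $(1-2\epsilon)K^2$. One pair $(i,j)$ at a time, replace the requests at $v_{ij}$ and $v'_{ij}$ by the equation $v_{ij}v'_{ij}=Y_{ij}$, and apply lemma 3 with $k=2$. Since $Y_{ij}$ is uniform and independent of the rest of the system, the last term of that lemma has mean zero. Each step therefore loses at most 1/2 in expectation, and $\mathbb E\,U(Y)\ge(1/2-2\epsilon)K^2$. Changing the distribution of $Y$ by $\epsilon$ changes this expectation by at most $\epsilon K^2$. ∎

**Theorem 3.** *The constant 1/176 is a gap.*

**Proof.** Fix an even multiple $d\ge K$ of $d_0$ for which lemma 9 holds. Take a list of $m$ arrays given by lemma 8, and set $M=mK^2$. The list has $M/d$ variables.

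The system $\Psi$ contains a copy $\mathrm{Eq}(W_x)$ of $\mathrm{Eq}(W)$ for each variable $x$, and a block for each array. If entry $(i,j)$ of an array is the literal $\gamma x$, the corresponding equation of its block becomes $z\,v_{ij}\,v'_{ij}=\gamma$, where $z$ is a contact of $W_x$. Every contact is used exactly once. Thus $\Psi$ is sparse and has $N=7M/2+2M=11M/2$ variables.

We must still choose the bijections between the occurrences of each $x$ and the contacts of $W_x$. Apply lemma 4 with $B_0$ the union of the incidence graphs of the blocks, which has $6M$ vertices. For random bijections, the expected number of short cycles using a link is at most $6\epsilon M$. The graph containing all possible links has bounded degree, so its short cycles can be listed in polynomial time. The probability that a listed cycle is present, given some of the bijections, can be computed directly. We may therefore fix the bijections one at a time, trying all $d!$ choices, without increasing the conditional expectation.

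There are also at most $\epsilon M$ short cycles inside the blocks and at most $\epsilon M$ inside the systems $\mathrm{Eq}(W_x)$. As $s\le2\epsilon M$, inequality (1) gives $\kappa(\Psi)=O(\epsilon)M$.

Suppose the formula is satisfiable. Give all of $W_x$ the value of $x$ in the assignment provided by lemma 8. For an array of value $(t_it'_j)$, give row $i$ the value $t_i$ and column $j$ the value $t'_j$. Give the other blocks a constant value. This shows that $u(\Psi)\le\epsilon M$.

Suppose the formula is unsatisfiable, and take an optimal assignment of $\Psi$. By (9), giving all of $W_x$ the majority value of its contacts repairs at least as many equations as it breaks. So we may assume that each $W_x$ is constant, which defines an assignment of the variables $x$. The block of an array of value $Y$ then contains at least $U(Y)$ violated equations. By lemmata 8 and 10, $u(\Psi)\ge(1/2-3\epsilon)M$.

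Theorem 1 now produces a graph with $44M$ vertices. It satisfies $p(G)=O(\epsilon)M$ in the first case and $p(G)\ge(1/4-O(\epsilon))M$ in the second. ∎

A last application of proposition 1 gives the following bounds.

**Corollary 2.** *Unless* **P** = **NP**, *no polynomial algorithm attains a constant differential ratio greater than 175/176 for min_TSP12, max_TSP12, min_TSPab or max_TSPab. Under the same hypothesis, none attains a constant standard ratio*

- *smaller than $1+(b-a)/(176a)$ for min_TSPab with $a>0$, in particular smaller than 177/176 for min_TSP12;*
- *greater than $1-(b-a)/(176b)$ for max_TSPab, in particular greater than 351/352 for max_TSP12.*
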